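\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[margin=0.88in]{geometry}
\usepackage{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\NaN}{\varnothing}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\mavg}{m_{\mathrm{avg}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{Instance-Optimal Density Ratio Estimation with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
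\begin{document}
\maketitle

\begin{abstract}
Density Ratio Estimation (DRE) is biased by observations that are missing not at random (MNAR). Givens, Liu and Reeve remove this bias with an inverse probability weighted procedure, M-KLIEP. Their error bound needs exactly known missingness probabilities, depends on the largest of them, and is void when they approach one. We use empirical likelihood weights instead and show that the resulting procedure (EL-KLIEP) is optimal instance by instance. With $d$ features and confidence $1-\delta$, its error is at most an absolute constant times a local Hellinger modulus. No estimator improves on this locally by more than an absolute constant times $1+d/\log(1/\delta)$. The procedure has no tuning parameters, and the missingness probabilities may approach one and need only be known up to a band. As a corollary, the worst-case observation probability in the earlier bound is replaced by its harmonic mean. Finally, we give examples where M-KLIEP converges no faster than $n^{-\gamma}$ while EL-KLIEP attains the optimal rate $n^{-2\gamma}$.
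\end{abstract}

\section{INTRODUCTION}
Density Ratio Estimation (DRE) compares two distributions using a sample from each. It underlies covariate shift correction and Neyman-Pearson classification, and KLIEP \citep{Sugiyama2008} is one of the standard ways to carry it out. In applications, the chance that an observation is lost often depends on its value. The data are then missing not at random (MNAR), and the surviving observations generally have the wrong density ratio.

\citet{Givens2023} correct for this by inverse probability weighting. Their estimator, M-KLIEP, has error of order $\sqrt{\log(1/\delta)/\meff}$, where $\meff$ is the sample size multiplied by the smallest probability of being observed. They also show that some missingness function makes this rate unavoidable. That function is constant, so their lower bound leaves open what can be achieved under a given MNAR mechanism. We know of no sharper guarantee for this problem. Later work on related estimators has concentrated on missing coordinates \citep{Givens2025,Choudhury2026}.

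Small observation probabilities have been studied at length in causal inference and off-policy evaluation. They lead to slow rates and stable limit laws \citep{Khan2010,MaWang2020}, and finite sample optimality results are available for bandits \citep{MaZhu2022} and kernel regression models \citep{Mou2023}. In those problems the variable that drives selection is always observed. In ours it is the variable that goes missing. Empirical likelihood is an established alternative to inverse weighting \citep{Qin2002,Karampatziakis2020,LiuFan2023}, and our weights come from that literature. Models in which selection probabilities are only known to lie between bounds appear in \citet{Aronow2013} and \citet{MaVerchand2024}.

Our benchmark is a Hellinger modulus of continuity. Its worst case over a convex model governs minimax estimation of linear functionals \citep{Donoho1991,Polyanskiy2019}. Following \citet{Cai2015}, we evaluate the modulus at the true distribution. It is not automatic that one estimator can attain such a benchmark everywhere: \citet{Compton2025} give both positive and negative results for location estimation. See also \citet{Dang2023} for a related notion of optimality for means.

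This paper contributes the following:
\begin{itemize}
\item We prove that KLIEP with empirical likelihood weights attains the local modulus up to an absolute constant, and we give a corresponding lower bound at each instance (Theorems \ref{thm:upper} and \ref{thm:lower}). The missingness probabilities need be neither bounded away from one nor exactly known.
\item We derive explicit rates which contain the bound of \citet{Givens2023} (Corollary \ref{cor:explicit}), and show that M-KLIEP can miss the optimal rate by a power of the sample size (Proposition \ref{prop:example}).
\end{itemize}
The upper bounds rest on a moment matching property of empirical likelihood that holds with no condition on the tails of the weights (Proposition \ref{prop:match}). Its proof uses a bound, free of logarithmic factors, on the local Rademacher complexity of clipped linear functions (Lemma \ref{lem:rad}).

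\section{MISSING DATA \& DENSITY RATIO ESTIMATION}
\subsection{Motivation}
Consider an instrument that fails with probability tending to one at the edge of its range. The worst-case effective sample size is then zero, although most readings may be recorded. If the instrument fails at one edge only, we know roughly where the unaccounted probability mass lies and can put it back there. If it fails at both edges, we do not know how to divide that mass. An optimal procedure must behave differently in the two cases, even when the observation probabilities have the same distribution. Section \ref{sec:examples} makes this precise.

\subsection{Missing Data Framework}
Let $\cZ$ be a standard Borel space and $\cX\coloneqq\cZ\cup\{\NaN\}$. For each class $\omega\in\{0,1\}$ let $Z^\omega\sim P_\omega$. Given $Z^\omega$, the observation $X^\omega$ equals $\NaN$ with probability $\varphi^\omega(Z^\omega)$ and equals $Z^\omega$ otherwise. We see $n_\omega$ IID copies of $X^\omega$, independently across classes. We are given measurable functions $\varphi_-^\omega,\varphi_+^\omega:\cZ\to[0,1)$ with
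\begin{align*}
\varphi^\omega_-\leq\varphi^\omega\leq\varphi^\omega_+ .
\end{align*}
Their suprema may equal one. We call the missingness \emph{known} if $\varphi_-^\omega=\varphi_+^\omega$ in both classes, which is the setting of \citet{Givens2023}. We drop the class index from statements that apply to each class separately.

A pair $(Q,\varphi')$ is \emph{admissible} if $Q$ is a law on $\cZ$ and $\varphi'$ is measurable with $\varphi_-\leq\varphi'\leq\varphi_+$. It induces an \emph{observed law} $\nu_{Q,\varphi'}$ on $\cX$, and we write $\nu\coloneqq\nu_{P,\varphi}$. An \emph{instance} $\sQ$ consists of one admissible pair per class, with laws $Q_\omega$ and observed laws $\nu^{\sQ}_\omega$. The true instance is $\sP$.

\subsection{Notations}
We write $\kappa g\coloneqq\int g\,\diff\kappa$, and extend functions on $\cZ$ by zero at $\NaN$. Let $\pi\coloneqq1-\varphi$ on $\cZ$ and
\begin{align*}
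W(x)\coloneqq\frac{\one\{x\neq\NaN\}}{1-\varphi(x)},\qquad W_\pm(x)\coloneqq\frac{\one\{x\neq\NaN\}}{1-\varphi_\pm(x)} .
\end{align*}
Then $W_-\leq W\leq W_+$ and $Pg=\nu(Wg)$. In particular $\nu W=1$. The empirical law of $X_1,\dots,X_n$ is $\nu_n$, and $\delta_x$ is the point mass at $x$. For finite measures, $H^2(\kappa,\kappa')\coloneqq\int(\sqrt{\diff\kappa}-\sqrt{\diff\kappa'})^2$ and $\TV(\kappa,\kappa')\coloneqq\sup_A|\kappa(A)-\kappa'(A)|$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C$ is an absolute constant that may change between occurrences.

\subsection{KLIEP and M-KLIEP}
Fix a measurable feature map $f:\cZ\to\R^d$. Log-linear KLIEP approximates the density ratio by a multiple of $e^{\theta^\top f}$. Its target $\theta(\sQ)$ is the minimiser of the convex function
\begin{align}\label{eq:obj}
\cL_{Q_0,Q_1}(\theta)\coloneqq\log Q_0e^{\theta^\top f}-\theta^\top Q_1f .
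\end{align}
The model need not be correctly specified. As in \citet{Givens2023}, we assume that $\tilde\theta\coloneqq\theta(\sP)$ exists and that, for some $b,R,\sigma>0$,
\begin{align}\label{eq:A}
\sup_{z\in\cZ}\|f(z)\|\leq b,\qquad\|\tilde\theta\|\leq R,\qquad\mathrm{Var}(f(Z^0))\succeq\sigma I .\tag{A}
\end{align}
Taking traces shows that $d\leq b^2/\sigma$.

For known missingness, M-KLIEP replaces each law in \eqref{eq:obj} by the measure $W\nu_n$. Theorem 2 of \citet{Givens2023} bounds its error, with probability at least $1-\delta$, by
\begin{align}\label{eq:old}
\sqrt{\frac{C'\log(1/\delta)}{\meff}},\qquad\meff\coloneqq\min_\omega n_\omega(1-\|\varphi^\omega\|_\infty),
\end{align}
provided $\delta\leq1/2$ and $\meff>C'\log(1/\delta)$. Here $C'$ depends on $b,R,\sigma$ and $d$.

\subsection{A Local Benchmark}
For $u>0$ define the neighbourhood
\begin{align*}
\cN(u)\coloneqq\big\{\sQ:\ n_\omega H^2(\nu_\omega^{\sQ},\nu_\omega^{\sP})\leq u\text{ for }\omega=0,1\big\}.
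\end{align*}
Roughly, it contains the instances that cannot be told apart from $\sP$ with error probability below $e^{-Cu}$. Its radii in parameter distance and in total variation are
\begin{align*}
\Omega(u)\coloneqq\sup_{\sQ\in\cN(u)}\|\theta(\sQ)-\tilde\theta\|,\qquad
\Delta(u)\coloneqq\sup_{\sQ\in\cN(u)}\max_\omega\TV(Q_\omega,P_\omega).
\end{align*}
We call $\Omega$ the \emph{local modulus}. We use $\Delta$ to state our sample size condition.

\section{PROPOSED METHODS}
We first estimate the law of each class. Before seeing the data, fix any \emph{anchor} $z^\dagger\in\cZ$ with $\varphi_+(z^\dagger)\geq\frac{n}{n+1}\|\varphi_+\|_\infty$. Let $\mathcal M$ be the convex set of laws $\kappa$ on $\{X_1,\dots,X_n,z^\dagger,\NaN\}$ that satisfy $\kappa W_-\leq1\leq\kappa W_+$, and take
\begin{align}\label{eq:el}
\hat\nu\in\operatorname*{argmax}_{\kappa\in\mathcal M}\ \sum_{i=1}^n\log\kappa\{X_i\}.
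\end{align}
The maximum is almost surely finite. To see this, take the observed law induced by $\varphi_+$ and the uniform law on the observed points and the anchor. Next choose a convex combination $\hat W$ of $W_-$ and $W_+$ with $\hat\nu\hat W=1$, and define a law $\hat P$ on $\cZ$ by
\begin{align*}
\hat Pg\coloneqq\hat\nu(\hat Wg).
\end{align*}
Ties may be broken by any measurable rule.

For known missingness, the Lagrange conditions give each observed $X_i$ the weight $1/(n-\lambda\varphi(X_i))$ for a data-dependent scalar $\lambda$, and any remaining mass sits at the anchor. The M-KLIEP weights correspond to $\lambda=n$. Allowing extra mass at a point of extreme weight follows \citet{Karampatziakis2020}.

Our first result says that any $k$ moments of $\hat P$ are shared by a distribution that is statistically close to the truth.

\begin{prop}\label{prop:match}
Let $(P,\varphi)$ be admissible, let $g:\cZ\to\R^k$ be bounded and measurable, and let $\delta\in(0,1/2]$. For every $n\geq1$, with probability at least $1-\delta$, the vector $\hat Pg$ lies in the closure of
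\begin{align*}
\Big\{Qg:\ (Q,\varphi')\text{ admissible},\ \ nH^2(\nu_{Q,\varphi'},\nu)\leq C\big(k+\log(1/\delta)\big)\Big\}.
\end{align*}
\end{prop}
We prove this in Appendix \ref{app:match}. The constant does not depend on $g$, $P$, $\varphi$ or $\varphi_\pm$.

\subsection{KLIEP with Empirical Likelihood Weights}
The \emph{EL-KLIEP} estimator $\hat\theta$ is the minimiser of $\cL_{\hat P_0,\hat P_1}$, or zero if there is no unique minimiser. It is computed by convex optimisation and uses none of $b,R,\sigma,\delta$.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C_0$ and a constant $c_0\in(0,1/4)$ depending only on $b,R,\sigma$ with the following property. Let $\sP$ satisfy \eqref{eq:A}, let $\delta\in(0,1/2]$, and put $u\coloneqq d+\log(1/\delta)$. If $\Delta(u)\leq c_0$, then $\theta(\sQ)$ is well defined on $\cN(u)$ and
\begin{align*}
\prob_{\sQ}\Big(\|\hat\theta-\theta(\sQ)\|>C_0\,\Omega(u)\Big)\leq\delta
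\end{align*}
for every $\sQ\in\cN(u)$, and in particular for $\sQ=\sP$.
\end{theorem}
Appendix \ref{app:upper} contains the proof. The next result, proved in Appendix \ref{app:lower}, is a lower bound at the same instance and with the same features and missingness bounds.

\begin{theorem}\label{thm:lower}
Assume the conditions of Theorem \ref{thm:upper} and let $\delta\leq1/8$. For every estimator $\check\theta$, including one designed with knowledge of $\sP$ and $\delta$, there is $\sQ\in\cN(u)$ with
\begin{align*}
\prob_{\sQ}\left(\|\check\theta-\theta(\sQ)\|\geq\frac{\Omega(u)}{864\,(1+d/\log(1/\delta))}\right)>\delta .
\end{align*}
\end{theorem}
A single estimator is therefore locally minimax around all such instances and at all such confidence levels at once. The two bounds differ by an absolute constant when $\log(1/\delta)\geq d$, and by at most $Cd$ in general.

\subsection{Explicit Rates}
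The modulus can be bounded through the distribution of the missingness probabilities. Define
\begin{align*}
\rho(u)\coloneqq\max_\omega\left[P_\omega\Big(\frac{\varphi^\omega-\varphi^\omega_-}{1-\varphi^\omega_-}\Big)+\inf_{\tau\geq0}\left\{P_\omega(\pi^\omega<\tau)+2\sqrt{\frac{u}{n_\omega}P_\omega\Big(\frac{\one\{\pi^\omega\geq\tau\}}{\pi^\omega}\Big)}\right\}\right].
\end{align*}
The first term is the cost of not knowing $\varphi$ exactly. The second is the best trade-off between the bias and the variance of trimming small observation probabilities.

\begin{corollary}\label{cor:explicit}
We always have $\Delta(u)\leq\rho(u)$. Assume \eqref{eq:A}, and let $\delta\in(0,1/2]$ and $u=d+\log(1/\delta)$. If $\rho(u)\leq c_0$, then with probability at least $1-\delta$,
\begin{align*}
\|\hat\theta-\tilde\theta\|\leq\frac{Cbe^{4bR}}{\sigma}\,\rho(u).
\end{align*}
For known missingness,
\begin{align*}
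\rho(u)\leq2\sqrt{\frac{u}{\mavg}},\qquad\text{where}\qquad\mavg\coloneqq\min_\omega\frac{n_\omega}{\E[1/(1-\varphi^\omega(Z^\omega))]}\geq\meff .
\end{align*}
\end{corollary}
See Appendix \ref{app:explicit} for the proof. Since $u\leq(1+2d)\log(1/\delta)$, EL-KLIEP satisfies \eqref{eq:old} with $\meff$ replaced by $\mavg$, both in the bound and in the sample size condition. Even if $\mavg=0$, we have $\rho(u)\to0$ as $n_0,n_1\to\infty$ for every known missingness function.

\subsection{Extension to Unknown Missingness with Queries}
\citet{Givens2023} also suggest recovering a few missing values and fitting a logistic model for $\varphi$, without giving an error bound. Our theorems cover such queries with no model for $\varphi$. Suppose that each missing value is recovered independently with a known probability $p>0$, a version of the design of \citet{Hansen1946}. Replace $Z$ by $(Z,M)$, where $M$ indicates that the value was initially missing. On this larger space the missingness function is $(z,m)\mapsto(1-p)m$, which is known. Theorems \ref{thm:upper} and \ref{thm:lower} then apply as they stand, and Corollary \ref{cor:explicit} holds with $\mavg\geq\min_\omega n_\omega/(1+\E[\varphi^\omega(Z^\omega)]/p)$.

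\section{WORKED EXAMPLES}\label{sec:examples}
We return to the failing instrument. Let $\cZ=(0,1)$ and $f(z)=z$, and let both classes be uniform, so that $\tilde\theta=0$. Take $n_0=n_1=n$ and known missingness, with class $1$ fully observed. For $a>1$ we compare
\begin{align*}
\text{one-sided failure: }\ \pi^0(z)=z^a,\qquad\quad\text{two-sided failure: }\ \pi^0(z)=(2\min\{z,1-z\})^a .
\end{align*}
The law of $\pi^0(Z^0)$ is the same in the two cases, and $\meff=\mavg=0$.

\begin{prop}\label{prop:example}
Let $\epsilon\coloneqq u/n$ be sufficiently small, depending on $a$. The following hold with constants depending only on $a$.
\begin{enumerate}
\item[(a)] Under two-sided failure, $\Omega(u)\asymp\rho(u)\asymp\epsilon^{1/(a+1)}$.
\item[(b)] Under one-sided failure, $\Omega(u)\asymp\epsilon^{1/2}$ if $a<3$, and $\Omega(u)\asymp\epsilon^{2/(a+1)}$ if $a>3$.
\item[(c)] Under one-sided failure, if $e_n=o(n^{-1/(a+1)})$, then the probability that M-KLIEP has a solution within $e_n$ of $\tilde\theta$ tends to zero.
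\end{enumerate}
\end{prop}
The proof is in Appendix \ref{app:example}. By (a), no bound based only on the law of the observation probabilities can improve on Corollary \ref{cor:explicit} here. By (b), Theorem \ref{thm:upper} can be much stronger than any such bound. By (c), the gain comes from the estimator as well as from the analysis. For example, at $a=2$ EL-KLIEP has rate $n^{-1/2}$, while M-KLIEP is no faster than $n^{-1/3}$.

\section{DISCUSSION \& CONCLUSIONS}
We have shown that the accuracy of log-linear DRE from MNAR data is governed by a local Hellinger modulus, and that empirical likelihood weights attain it without tuning. This replaces a worst-case guarantee by one that is optimal at each instance. It also covers observation probabilities that approach zero, are only known up to a band, or are unknown but can be probed by queries.

Some limitations remain. The upper and lower bounds differ by a factor of order $1+d/\log(1/\delta)$. We keep the assumption of bounded features, and the condition $\Delta(u)\leq c_0$ requires the band around $\varphi$ to leave only a small amount of mass unidentified. Our benchmark also allows misspecified alternatives, as does \eqref{eq:old}. If the log-linear model is known to be correct, one class carries information about regions where the other is rarely seen, and faster rates may be possible. Instance optimality in that setting, and with missing coordinates, would be natural next steps.

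\appendix
\section{ADDITIONAL PROOFS}
For a function or vector $h$, let $\bar h\coloneqq\max\{-1,\min\{h,1\}\}$, applied pointwise. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs. We use symmetrisation and the following standard facts \citep[Chapters 6 and 11--13]{Boucheron2013}.
\begin{enumerate}
\item[(F1)] If $A\subseteq\R^n$ and $\phi$ is $1$-Lipschitz with $\phi(0)=0$, then $\E\sup_{a\in A}\sum_i\varepsilon_i\phi(a_i)\leq\E\sup_{a\in A}\sum_i\varepsilon_ia_i$. With absolute values around both sums, the inequality holds with a factor $2$.
\item[(F2)] If a family $\mathcal C$ of subsets of an $N$-point set has VC dimension at most $k$, where $k\geq1$, then $\E\sup_{S\in\mathcal C}|\sum_{i\in S}\varepsilon_i|\leq C\sqrt{kN}$.
\item[(F3)] If $\|a\|^2\leq s$ on $A\subseteq\R^n$ and $Y=\sup_{a\in A}\sum_i\varepsilon_ia_i$, then $\log\E e^{\lambda Y}\leq\lambda\E Y+C\lambda^2s$ for $\lambda\geq0$.
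\item[(F4)] Let $D=\sup_g|(\nu_n-\nu)g|$ over a pointwise separable class with $|g|\leq1$ and $\nu g^2\leq\epsilon$. Then $D\leq C(\E D+\sqrt{\epsilon x/n}+x/n)$ with probability at least $1-e^{-x}$.
\end{enumerate}
Recall that $H$ is a metric and $H^2$ is convex, with $H^2\leq2\TV\leq2$ on laws. Write $\diff\kappa'-\diff\kappa=2\sqrt{\diff\kappa}(\sqrt{\diff\kappa'}-\sqrt{\diff\kappa})+(\sqrt{\diff\kappa'}-\sqrt{\diff\kappa})^2$. With $H=H(\kappa,\kappa')$, the Cauchy--Schwarz inequality gives
\begin{align}
|\kappa't-\kappa t|&\leq2H\sqrt{\kappa t^2}+H^2\|t\|_\infty&&\text{for bounded }t,\label{eq:H1}\\
\kappa't&\geq\kappa t-2H\sqrt{\kappa t^2}&&\text{for }t\geq0\text{ with }\kappa t^2<\infty.\label{eq:H2}
\end{align}

\subsection{Clipped Linear Functions}
A generic VC argument would lose a logarithm in the next lemma. We avoid this by covering the set with random ellipsoids. The proof combines the sampling device of \citet{Clarkson1989} with a leverage score identity used by \citet{Cohen2015}.

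\begin{lemma}\label{lem:rad}
Let $k\geq1$ and $s\geq2k$, and let $V\subseteq\R^n$ be a subspace of dimension at most $k$. Put $A\coloneqq\{\bar h:h\in V,\ \|\bar h\|^2\leq s\}$. Then $\E\sup_{a\in A}|\sum_i\varepsilon_ia_i|\leq C\sqrt{ks}$.
\end{lemma}
\begin{proof}
As $A=-A$, we may drop the absolute value. For $I\subseteq\{1,\dots,n\}$ define
\begin{align*}
l_I(i)\coloneqq\sup_{h\in V}\frac{h_i^2}{\sum_{j\in I\cup\{i\}}h_j^2}\in[0,1],\qquad\text{with }0/0\coloneqq0 .
\end{align*}
For $i\in I$ these are the diagonal entries of the orthogonal projection onto $\{h_I:h\in V\}$, where $h_I$ is the restriction of $h$ to $I$. Hence $\sum_{i\in I}l_I(i)\leq k$. Let $p\coloneqq k/s\leq1/2$. Suppose that $I$ is a random subset of a set $U$, containing each element independently with probability $p$. Since $l_I(i)$ does not depend on whether $i\in I$,
\begin{align}\label{eq:lev}
\E\sum_{i\in U}l_I(i)=\frac1p\,\E\sum_{i\in I}l_I(i)\leq s .
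\end{align}
Call $I$ \emph{good} if $\sum_{i=1}^nl_I(i)\leq5s$. Put $A_I\coloneqq\{\bar h:h\in V,\ \|\bar h\|^2\leq s,\ \|h_I\|^2\leq4k\}$ and $Y_I\coloneqq\sup_{a\in A_I}\sum_i\varepsilon_ia_i$.

We first show that good sets cover $A$. Draw $I$ from $\{1,\dots,n\}$ at rate $p$. Fix $h\in V$ with $\|\bar h\|^2\leq s$ and let $T\coloneqq\{i:|h_i|>1\}$, so that $|T|\leq s$. The event $I\cap T=\emptyset$ has probability at least $(1-p)^s\geq e^{-2k}$. Given this event, $I$ is drawn at rate $p$ from $T^c$. Then $\|h_I\|^2$ has conditional mean at most $ps=k$, and $\sum_{i\notin T}l_I(i)$ has conditional mean at most $s$ by \eqref{eq:lev}. By Markov's inequality, with conditional probability at least $1/2$ these two quantities are at most $4k$ and $4s$ respectively. Since $\sum_{i\in T}l_I(i)\leq s$, we obtain
\begin{align}\label{eq:cover}
\prob_I(I\text{ is good and }a\in A_I)\geq e^{-2k}/2\qquad\text{for every }a\in A .
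\end{align}

Next we bound $\E Y_I$ for a fixed good $I$. Let $B\coloneqq\{i:l_I(i)>1/2\}$, so that $|B|\leq10s$. For $i\notin B$ and $h\in V$ we have $h_i^2\leq l_I(i)(h_i^2+\|h_I\|^2)$, and therefore $h_i^2\leq2l_I(i)\|h_I\|^2$. Thus there is a vector $v_i$ with $\|v_i\|^2\leq2l_I(i)$ and $h_i=v_i^\top h_I$ for all $h\in V$. By (F1),
\begin{align*}
\E\sup_{a\in A_I}\sum_{i\notin B}\varepsilon_ia_i\leq2\sqrt k\;\E\Big\|\sum_{i\notin B}\varepsilon_iv_i\Big\|\leq2\sqrt{10ks}.
\end{align*}
On $B$ we write $\bar h_i=\int_0^1(\one\{h_i>t\}-\one\{-h_i>t\})\,\diff t$. The sets $\{i\in B:h_i>t\}$, for $h\in V$ and $t\in\R$, form a family of VC dimension at most $k+1$. By (F2), the coordinates in $B$ contribute at most $C\sqrt{ks}$. Hence $\E Y_I\leq C\sqrt{ks}$.

Finally let $Y\coloneqq\sup_{a\in A}\sum_i\varepsilon_ia_i$. For $\lambda>0$ and every choice of signs, \eqref{eq:cover} gives $e^{\lambda Y}\leq2e^{2k}\,\E_I[\one\{I\text{ good}\}e^{\lambda Y_I}]$. Averaging over the signs, and using Jensen's inequality and (F3), yields
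\begin{align*}
\lambda\E Y\leq\log2+2k+C\lambda\sqrt{ks}+C\lambda^2s .
\end{align*}
Take $\lambda=\sqrt{k/s}$.
\end{proof}

\begin{lemma}\label{lem:dev}
There is an absolute constant $C_1\geq1$ with the following property. Let $k\geq1$, let $V$ be a linear space of measurable functions on $\cX$ of dimension at most $k$, let $\delta\in(0,1/2]$, and let $\epsilon\geq C_1(k+\log(1/\delta))/n$. With probability at least $1-\delta$, every $h\in V$ with $\nu\bar h^2\leq\epsilon$ satisfies
\begin{align*}
|(\nu_n-\nu)\bar h|\leq\epsilon/2\qquad\text{and}\qquad|(\nu_n-\nu)\bar h^2|\leq\epsilon/2 .
\end{align*}
\end{lemma}
\begin{proof}
All suprema are over $h\in V$ with $\nu\bar h^2\leq\epsilon$. This class is pointwise separable because $V$ is finite dimensional. Let $\mathcal R\coloneqq\E\sup|\sum_i\varepsilon_i\bar h(X_i)|$ and $S\coloneqq\sup\sum_i\bar h(X_i)^2$. By symmetrisation and (F1), the suprema of the two deviations have means at most $2\mathcal R/n$ and $8\mathcal R/n$. In particular $\E S\leq n\epsilon+8\mathcal R$.

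Apply Lemma \ref{lem:rad} conditionally on the sample, with $s=S+2k$. Jensen's inequality gives $\mathcal R\leq C\sqrt{k(n\epsilon+8\mathcal R+2k)}$. Since $n\epsilon\geq k$, it follows that $\mathcal R\leq C\sqrt{kn\epsilon}$. By (F4) with $x=\log(2/\delta)$, with probability at least $1-\delta$ both suprema are at most $C\epsilon/\sqrt{C_1}$. Choose $C_1$ large enough.
\end{proof}

\subsection{Perturbing a Law}
The next lemma describes how to lower the mean of a function at a small Hellinger cost.

\begin{lemma}\label{lem:pert}
Let $\epsilon\in(0,1/2)$. Below, $\xi$ is a non-negative multiple of a point mass on $\cX$, with total mass at most $2\epsilon$.
\begin{enumerate}
\item[(a)] Let $\kappa$ be a law and let $h\geq-1$ satisfy $\kappa\bar h^2\leq2\epsilon$. Let $\kappa^{h,\xi}$ be the law proportional to $(1-\bar h)\kappa+\xi$. Then $H^2(\kappa^{h,\xi},\kappa)\leq32\epsilon$, the function $h$ is integrable under $\kappa^{h,\xi}$, and $\kappa^{h,\xi}h$ has the sign of $\kappa\bar h-\kappa\bar h^2+\xi h$.
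\item[(b)] For every measurable $\ell:\cX\to\R$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\inf\ell=-\infty$;
\item[(ii)] $\ell\geq0$ everywhere and $\nu(\ell>0)\leq\epsilon$;
\item[(iii)] there are $\lambda>0$ and $\xi$ such that $h=\lambda\ell$ satisfies $h\geq-1$ everywhere and $\nu\bar h^2\leq\epsilon\leq\nu\bar h^2-\xi h$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The measure $(1-\bar h)\kappa$ has mass at least $1-\sqrt{2\epsilon}>0$. Since $|\sqrt{1-t}-1|\leq|t|$ on $[-1,1]$, it is within $H$-distance $\sqrt{2\epsilon}$ of $\kappa$. Adding $\xi$ moves it by at most $\sqrt{2\epsilon}$. Normalising replaces its root density by the nearest unit vector, which at most doubles the distance to $\kappa$. Hence $H\leq4\sqrt{2\epsilon}$. The other claims follow from $(1-\bar h)h=(1-\bar h)\bar h$, which holds as $h\geq-1$.

(b) Suppose that (i) fails. Consider the set of $\lambda\geq0$ with $\lambda\ell\geq-1$ everywhere and $\nu(\overline{\lambda\ell})^2\leq\epsilon$. The map $\lambda\mapsto\nu(\overline{\lambda\ell})^2$ is continuous and non-decreasing, so this set is a closed interval of positive length. If it is unbounded, (ii) holds. Otherwise let $\lambda$ be its right endpoint, where one of the two constraints is tight. If $\nu\bar h^2=\epsilon$, take $\xi=0$. If $\inf h=-1$, take $\xi=2\epsilon\delta_x$ for a point $x$ with $h(x)\leq-1/2$.
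\end{proof}

\subsection{Proof of Proposition \ref{prop:match}}\label{app:match}
\begin{proof}
Put
\begin{align*}
\epsilon_1\coloneqq\frac{C_1(1+\log(2/\delta))}{n},\qquad\epsilon\coloneqq\max\left\{64\cdot132\,\epsilon_1,\ \frac{C_1(2k+3+\log(2/\delta))}{n}\right\}.
\end{align*}
We prove the claim with the constraint $H^2\leq34\epsilon$. If $\epsilon\geq1/2$, the admissible pair $(\hat P,1-1/\hat W)$ already meets it, so assume $\epsilon<1/2$. Apply Lemma \ref{lem:dev} twice, each time with failure probability $\delta/2$: to the span of $W-1$ at level $\epsilon_1$, and to
\begin{align*}
V\coloneqq\mathrm{span}\{1,\ W_-,\ W_+,\ W_-g_j,\ W_+g_j:\ 1\leq j\leq k\}
\end{align*}
at level $\epsilon$. We work on the intersection of the two events.

\emph{Step 1: some member of $\mathcal M$ is close to $\nu_n$.} Let $\ell$ be $W-1$ or $1-W$, so that $\nu\ell=0$. We claim that there is a finitely supported law $\kappa$ with $\kappa\ell\leq0$ and $H^2(\kappa,\nu_n)\leq32\epsilon_1$. Apply Lemma \ref{lem:pert}(b) at level $\epsilon_1$. In case (i), take $(1-\epsilon_1)\nu_n+\epsilon_1\delta_x$ with $\ell(x)$ sufficiently negative. In case (ii), $\ell=0$ almost surely and we take $\nu_n$. In case (iii), we have $\nu\bar h\leq\nu h=0$ and $\nu_n\bar h^2\leq2\epsilon_1$, and
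\begin{align*}
\nu_n\bar h-\nu_n\bar h^2+\xi h\leq\nu\bar h-\nu\bar h^2+\xi h+\epsilon_1\leq0,
\end{align*}
so $\nu_n^{h,\xi}$ works. Mixing the laws found for the two choices of $\ell$ gives a law $\kappa$ with $\kappa W=1$ and $H^2(\kappa,\nu_n)\leq32\epsilon_1$.

Let $O\subseteq\cZ$ be the set of observed points and $\alpha\coloneqq\kappa(W\one_{\cZ\setminus O})$. Define
\begin{align*}
\kappa'\coloneqq\kappa|_O+\alpha\big(1-\varphi_+(z^\dagger)\big)\delta_{z^\dagger}+\big(\kappa(W\varphi\one_O)+\alpha\varphi_+(z^\dagger)\big)\delta_{\NaN}.
\end{align*}
This is a law, because $1+W\varphi=W$ on $\cZ$ and $\kappa(W\one_O)+\alpha=1$. The latter identity also gives $\kappa'W_-\leq1\leq\kappa'W_+$, so $\kappa'\in\mathcal M$. Since $\kappa\{\NaN\}=\kappa(W\varphi)$, the choice of anchor gives $\kappa'\{\NaN\}\geq\frac{n}{n+1}\kappa\{\NaN\}$. Also $\kappa'\geq\kappa$ on $O$. Passing from $\kappa$ to $\kappa'$ therefore lowers the affinity $\int\sqrt{\diff\kappa\,\diff\nu_n}$ by at most $1/(2n)$, and
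\begin{align*}
H^2(\kappa',\nu_n)\leq32\epsilon_1+1/n\leq33\epsilon_1 .
\end{align*}

\emph{Step 2: $\hat\nu$ is close to $\nu_n$.} This step is a case of the Hellinger robustness of maximum likelihood over convex models \citep[see][]{Baraud2018}, and we give a direct argument. Identify the laws with their mass functions. First-order optimality in \eqref{eq:el} gives $\sum\nu_n\kappa'/\hat\nu\leq1$, where the sum is over the support of $\nu_n$. Put $m\coloneqq\sqrt{\nu_n\kappa'}$, which vanishes wherever $\hat\nu$ does. Then
\begin{align*}
H^2(m,\hat\nu)\leq\sum_{\hat\nu>0}\frac{(m-\hat\nu)^2}{\hat\nu}\leq2-2\sum m=H^2(\kappa',\nu_n).
\end{align*}
As $m$ lies pointwise between $\nu_n$ and $\kappa'$, we also have $H(m,\nu_n)\leq H(\kappa',\nu_n)$. Hence
\begin{align}\label{eq:close}
H^2(\hat\nu,\nu_n)\leq132\,\epsilon_1\leq\epsilon/64 .
\end{align}

\emph{Step 3: transfer from $\nu_n$ to $\nu$.} Let $G\coloneqq(\hat W,\hat Wg)$, so that $\hat\nu G=(1,\hat Pg)$, and consider the convex set
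\begin{align*}
\mathcal K\coloneqq\{\kappa G:\ \kappa\text{ a law on }\cX,\ \kappa\|G\|<\infty,\ H^2(\kappa,\nu)\leq33\epsilon\}.
\end{align*}
Conditioning a law on $\{\|G\|\leq N\}$ makes $G$ integrable and changes the law arbitrarily little as $N\to\infty$. In particular there is $\kappa_0$ with $\kappa_0\|G\|<\infty$ and $H^2(\kappa_0,\nu)\leq\epsilon$.

Suppose that $\hat\nu G$ is not in the closure of $\mathcal K$. Strict separation gives $\gamma>0$ and a function $\ell=v^\top(G-\hat\nu G)$ such that $\kappa\ell\geq\gamma$ for every $\kappa$ in the definition of $\mathcal K$. Although $\ell$ depends on the data, it belongs to the fixed space $V$. By conditioning and dominated convergence, $\kappa\ell\geq\gamma$ also holds whenever $H^2(\kappa,\nu)\leq32\epsilon$ and $\ell$ is $\kappa$-integrable.

Apply Lemma \ref{lem:pert}(b) at level $\epsilon$. Case (i) is excluded by the laws $(1-\epsilon)\kappa_0+\epsilon\delta_x$, and case (ii) by the law $\nu(\,\cdot\,|\,\ell=0)$. So (iii) holds. As $\nu^{h,\xi}h>0$, part (a) of the lemma gives $\nu\bar h>\nu\bar h^2-\xi h\geq\epsilon$. Since $h\in V$ and $\nu\bar h^2\leq\epsilon$, we get $\nu_n\bar h\geq\epsilon/2$ and $\nu_n\bar h^2\leq2\epsilon$. Now $h\geq\bar h$ everywhere, so \eqref{eq:H1} and \eqref{eq:close} imply
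\begin{align*}
0=\hat\nu h\geq\hat\nu\bar h\geq\frac\epsilon2-2\sqrt{\frac{\epsilon}{64}\cdot2\epsilon}-\frac{\epsilon}{64}>0,
\end{align*}
which is a contradiction.

There are therefore laws $\kappa_j$, $j\geq1$, with $H^2(\kappa_j,\nu)\leq33\epsilon$, $\kappa_j\hat W\to1$ and $\kappa_j(\hat Wg)\to\hat Pg$. Let $Q_j$ have density $\hat W/(\kappa_j\hat W)$ with respect to $\kappa_j$, and let $\varphi'\coloneqq1-1/\hat W$ on $\cZ$. Then $(Q_j,\varphi')$ is admissible and $Q_jg\to\hat Pg$. Its observed law equals $\kappa_j/(\kappa_j\hat W)$ on $\cZ$, so its distance from $\kappa_j$ tends to zero. Thus $H^2(\nu_{Q_j,\varphi'},\nu)\leq34\epsilon$ for all large $j$.
\end{proof}

\subsection{EL-KLIEP Finite Sample Bound}\label{app:upper}
Let $\tilde r\coloneqq e^{\tilde\theta^\top f}/P_0e^{\tilde\theta^\top f}$, which takes values in $[e^{-2bR},e^{2bR}]$. Optimality of $\tilde\theta$ gives $\mu\coloneqq P_1f=P_0(\tilde rf)$. Define
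\begin{align*}
J\coloneqq P_0\big(\tilde r(f-\mu)(f-\mu)^\top\big),\qquad\psi_0\coloneqq\tilde rJ^{-1}(f-\mu),\qquad\psi_1\coloneqq J^{-1}(f-\mu).
\end{align*}
Then $J\succeq\sigma'I$ with $\sigma'\coloneqq e^{-2bR}\sigma$, and $P_\omega\psi_\omega=0$. Let $\mathcal F_0\coloneqq\{\tilde r,\tilde rf_i,\tilde rf_if_j:i,j\leq d\}$ and $\mathcal F_1\coloneqq\{f_i:i\leq d\}$.

\begin{lemma}\label{lem:lin}
There is $\eta>0$, depending only on $b,R,\sigma$, with the following property. Suppose that laws $Q_0,Q_1$ satisfy $|(Q_\omega-P_\omega)g|\leq\eta$ for all $g\in\mathcal F_\omega$ and both $\omega$. Then $Q_0\tilde r\in[1/2,2]$, and $\cL_{Q_0,Q_1}$ has a unique minimiser $\theta$, which satisfies
\begin{align*}
\frac23\|v\|\leq\|\theta-\tilde\theta\|\leq2\|v\|,\qquad v\coloneqq\frac{Q_0\psi_0}{Q_0\tilde r}-Q_1\psi_1 .
\end{align*}
\end{lemma}
\begin{proof}
Write $\cL=\cL_{Q_0,Q_1}$ and $t\coloneqq\sigma'/(32b^3)$. The gradient and Hessian of $\cL$ at $\tilde\theta$ are polynomials in the moments $Q_\omega g$, $g\in\mathcal F_\omega$, and in $1/Q_0\tilde r$. At $Q_\omega=P_\omega$ they equal $0$ and $J$, and $P_0\tilde r=1$. The number and sizes of these moments are bounded in terms of $b,R,\sigma$. We can therefore choose $\eta\leq1/2$ so that
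\begin{align*}
\|\nabla\cL(\tilde\theta)\|<\sigma't/4,\qquad\|\nabla^2\cL(\tilde\theta)-J\|\leq\sigma'/4 .
\end{align*}
The third derivative of $\cL$ is a third central moment of $f$, so $\nabla^2\cL$ is $8b^3$-Lipschitz. Hence $\|\nabla^2\cL-J\|\leq\sigma'/2$ on the ball of radius $t$ about $\tilde\theta$. On the boundary of this ball, $\cL-\cL(\tilde\theta)\geq\sigma't^2/4-t\|\nabla\cL(\tilde\theta)\|>0$. By convexity, $\cL$ has a unique minimiser $\theta$, and it lies inside the ball.

Let $\bar J$ be the average Hessian on the segment from $\tilde\theta$ to $\theta$. Then $v=J^{-1}\nabla\cL(\tilde\theta)=-J^{-1}\bar J(\theta-\tilde\theta)$, and $\|J^{-1}\bar J-I\|\leq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Mixing two admissible pairs gives an admissible pair: the laws and the observed laws are mixed, and the new missingness function is a pointwise weighted average of the old ones. By convexity of $H^2$, for $K\geq1$, mixing $\sQ\in\cN(Ku')$ with $\sP$ in proportions $1/K$ and $1-1/K$ gives a member of $\cN(u')$. Thus for every bounded $g$ and every $u'>0$,
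\begin{align}\label{eq:scale}
\sup_{\sQ\in\cN(Ku')}\|(Q_\omega-P_\omega)g\|\leq K\sup_{\sQ\in\cN(u')}\|(Q_\omega-P_\omega)g\| .
\end{align}
Put $\Gamma(u')\coloneqq\max_\omega\sup_{\sQ\in\cN(u')}\|Q_\omega\psi_\omega\|$. The functions in $\mathcal F_0\cup\mathcal F_1$ are bounded by $B\coloneqq e^{2bR}\max\{1,b\}^2$. Set $c_0\coloneqq\min\{1/5,\eta/(2KB)\}$, where $K\geq1$ is now an absolute constant fixed below. Lemma \ref{lem:lin} then applies to every member of $\cN(u)$. Changing one class at a time for the lower bound, it gives
\begin{align}\label{eq:equiv}
\Gamma(u')/3\leq\Omega(u')\leq6\,\Gamma(u')\qquad\text{for }0<u'\leq u .
\end{align}

Let the data come from $\sQ\in\cN(u)$. In each class, apply Proposition \ref{prop:match} to $\psi_\omega$ and separately to each scalar function in $\mathcal F_\omega$. There are at most $N\coloneqq d^2+2d+3$ applications, and we give each one failure probability $\delta/N$. Note that $d+\log(N/\delta)\leq3u$. By the triangle inequality for $H$, the matching pairs lie within squared distance $Ku/n_\omega$ of $\nu_\omega^{\sP}$, for an absolute constant $K$. By \eqref{eq:scale}, with probability at least $1-\delta$ we have in both classes
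\begin{align*}
\|\hat P_\omega\psi_\omega\|\leq K\Gamma(u),\qquad|(\hat P_\omega-P_\omega)g|\leq2KB\Delta(u)\leq\eta\quad\text{for }g\in\mathcal F_\omega .
\end{align*}
Lemma \ref{lem:lin} and \eqref{eq:equiv} give $\|\hat\theta-\tilde\theta\|\leq6K\Gamma(u)\leq18K\Omega(u)$. As $\|\theta(\sQ)-\tilde\theta\|\leq\Omega(u)$, we may take $C_0=18K+1$.
\end{proof}

\subsection{Local Lower Bound}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first check that $u<n_\omega$. By \eqref{eq:A}, $\cZ$ has at least two points, so $P_\omega\{z\}\leq1/2$ for some $z$. If $u\geq n_\omega$, replacing $P_\omega$ by $(P_\omega+\delta_z)/2$ would give a member of $\cN(u)$. This would force $\Delta(u)\geq1/4>c_0$.

Let $u'\coloneqq\log(1/\delta)/16$ and choose $\sQ'\in\cN(u')$ with $\|\theta(\sQ')-\tilde\theta\|\geq\frac23\Omega(u')$. Write $H_\omega^2\leq u'/n_\omega\leq1$ for the squared distances between the observed laws. The affinity between the two laws of the whole data set is
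\begin{align*}
\mathcal A=\prod_\omega(1-H_\omega^2/2)^{n_\omega}\geq e^{-2u'}=\delta^{1/8}.
\end{align*}
The events $\{\|\check\theta-\tilde\theta\|<\Omega(u')/3\}$ and $\{\|\check\theta-\theta(\sQ')\|<\Omega(u')/3\}$ are disjoint. By Le Cam's inequality, the two error probabilities of any test sum to at least $\mathcal A^2/2$. So under one of $\sP,\sQ'$, the estimation error is at least $\Omega(u')/3$ with probability at least $\delta^{1/4}/4$. This exceeds $\delta$ when $\delta\leq1/8$. Finally, \eqref{eq:scale} and \eqref{eq:equiv} give
\begin{align*}
\frac{\Omega(u')}{3}\geq\frac{\Gamma(u')}{9}\geq\frac{u'}{9u}\Gamma(u)\geq\frac{\log(1/\delta)}{864\,u}\,\Omega(u).
\end{align*}
\end{proof}

\begin{remark}
The lower bound does not rely on alternatives that lack densities. Suppose that $P_0,P_1$ have densities with respect to a $\sigma$-finite measure. Delete a null set from $\cZ$ so that every value of the bounded map $F=(f,\varphi^0_\pm,\varphi^1_\pm)$ lies in its essential range. Given $\sQ\in\cN(u')$, mix it slightly with $\sP$ to make the constraints strict. Split the singular part of $Q_\omega$ into finitely many pieces on which $F$ is nearly constant. Spread each piece over a set of positive measure on which $F$ has nearly the same value, giving it its former average missingness probability, clipped to the band. This changes $Q_\omega\psi_\omega$ and the probability of $\NaN$ arbitrarily little, and it cannot lower the affinity on $\cZ$. A further small mixture makes the densities positive. Restricting to positive densities therefore leaves $\Gamma$ unchanged, and changes $\Omega$ by at most an absolute factor.
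\end{remark}

\subsection{Proof of Corollary \ref{cor:explicit}}\label{app:explicit}
\begin{proof}
Fix a class and an admissible pair $(Q,\varphi')$ whose observed law $\nu'$ satisfies $H^2(\nu',\nu)\leq u/n$. Take $\tau\geq0$ with $P(\one\{\pi\geq\tau\}/\pi)<\infty$. For measurable $A\subseteq\cZ$, put $t\coloneqq W_-\one_A\one\{\pi\geq\tau\}$. Since $\varphi'\geq\varphi_-$, we have $Q(A)\geq\nu't$. Also $1-\pi W_-=(\varphi-\varphi_-)/(1-\varphi_-)$ on $\cZ$, so
\begin{align*}
\nu t\geq P(A)-P(\pi<\tau)-P\Big(\frac{\varphi-\varphi_-}{1-\varphi_-}\Big),\qquad\nu t^2\leq P\Big(\frac{\one\{\pi\geq\tau\}}{\pi}\Big).
\end{align*}
Apply \eqref{eq:H2}, then take the supremum over $A$ and the infimum over $\tau$. This gives $\Delta(u)\leq\rho(u)$.

Since $\|\psi_\omega\|\leq2be^{4bR}/\sigma$ everywhere, \eqref{eq:equiv} gives $\Omega(u)\leq24be^{4bR}\Delta(u)/\sigma$. The error bound now follows from Theorem \ref{thm:upper}. The last claim is the choice $\tau=0$.
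\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}
\begin{proof}
Put $s\coloneqq\epsilon^{1/(a+1)}\geq\sqrt\epsilon$. In both examples, taking $\tau=s^a$ in class $0$ gives $\rho(u)\lesssim s+\sqrt{\epsilon s^{1-a}}\asymp s$. So $\Delta(u)\leq c_0$ for small $\epsilon$, and \eqref{eq:equiv} applies. Here $\psi_0=\psi_1=12(z-1/2)$, so $\Omega(u)$ is comparable to the largest change in a class mean over $\cN(u)$. In class $1$ this change has order $\sqrt\epsilon$. The upper bound is \eqref{eq:H1}, and the density $1+\sqrt\epsilon(2z-1)$ gives the lower bound.

(a) Reflect the class $0$ mass on $(0,s/2)$ onto $(1-s/2,1)$. The probability of $\NaN$ is unchanged, so $H^2\leq2\int_0^{s/2}(2z)^a\,\diff z\leq\epsilon$. The mean moves by at least $s/4$. Hence $s\lesssim\Omega(u)\lesssim\rho(u)\lesssim s$.

(b) Move the class $0$ mass on $(0,s/2)$ to the point $s/2$. Then $H^2\leq2\TV\leq2(s/2)^{a+1}\leq\epsilon$ for the observed laws, and the mean moves by $s^2/8$. Thus $\Omega(u)\gtrsim s^2+\sqrt\epsilon$.

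For the upper bound, write $z=s+(z-s)_+-(s-z)_+$. The mean of the last term changes by at most $s\Delta(u)\lesssim s^2$. The mean of $(z-s)_+$ is the mean of $t(x)\coloneqq W(x)(x-s)_+$ under the observed law. We have $0\leq t\leq s^{1-a}$ and $\nu t^2\leq\int_s^1z^{2-a}\,\diff z$. By \eqref{eq:H1}, this mean changes by at most
\begin{align*}
2\Big(\epsilon\int_s^1z^{2-a}\,\diff z\Big)^{1/2}+s^2 .
\end{align*}
This has order $\sqrt\epsilon$ for $a<3$ and order $s^2$ for $a>3$.

(c) Let $W_i\coloneqq W(X_i^0)$ and $Y_i\coloneqq W_i(X^0_i-1/2)$, with $Y_i=0$ for a missing observation. Up to sign, the derivative of the M-KLIEP objective at zero is
\begin{align*}
D_n=\frac{n^{-1}\sum_iY_i}{n^{-1}\sum_iW_i}-\frac1n\sum_i\Big(X_i^1-\frac12\Big).
\end{align*}
The $Y_i$ have mean zero and are bounded above, and $\prob(Y_i<-y)\sim(2y)^{-(a+1)/a}/(a+1)$ as $y\to\infty$. The tail index $(a+1)/a$ lies in $(1,2)$. By the stable limit theorem \citep[Chapter XVII]{Feller1971}, $n^{-a/(a+1)}\sum_iY_i$ converges in distribution to a non-degenerate stable law, which has no atoms. The denominator in $D_n$ tends to one and the last term is $O_{\prob}(n^{-1/2})$, so $n^{1/(a+1)}D_n$ has the same limit. The second derivative of the objective is at most $1/4$ in absolute value. Every solution is therefore at distance at least $4|D_n|$ from zero, which proves the claim.
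\end{proof}

\end{document}
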